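\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\Agt}{\mathit{Agt}}
\newcommand{\Atm}{\mathit{Atm}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\Sub}{\mathit{Sub}}
\newcommand{\Nm}{\mathit{Nm}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\pos}[1]{\lceil #1\rceil}

\title{Graded Distributed Belief under Removal of Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend Lorini and Rozplokhas's logic of graded distributed belief by a modality that quantifies over all the ways in which a group can remove information of total weight at most $k$ from its belief bases. We determine the complexity of satisfiability for every fixed number of agents and every fixed \emph{budget}, i.e.\ bound on the weight that a formula removes in consecutive steps. With two or more agents the problem is EXPTIME-complete for budget 1, NEXPTIME-complete for budget 2, and undecidable from budget 3 on. In the last case the validities of finite models have no recursive axiomatization. With one agent the problem is PSPACE-complete for every fixed budget. If all belief modalities are individual, it is decidable for any number of agents and without a bound on the budget. The negative results extend to two standard forms of minimal change: minimum-weight contraction with two agents, and maxichoice consolidation of ungraded bases with three.
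\end{abstract}

\section{Introduction}

In the belief base semantics for epistemic logic \cite{Lor18,Lor20}, what an agent considers possible is computed from the formulas she stores. The semantics accounts for distributed belief by pooling the bases of a group \cite{HLPRS20}, and for graded belief by counting how many formulas can be lost before a conclusion is lost \cite{LS21a}. Lorini and Rozplokhas \cite{LR25} combined the two ideas over weighted bases. They axiomatized the resulting logic, showed it to be PSPACE-complete, and left graded belief base change for future work.

Change is already present in their explanation of grades. A group believes $\varphi$ with strength $k$ if it would still believe $\varphi$ after any removal of weight at most $k$. However, the static language can ask only one question about each removal. It cannot say that a single concession would settle two disagreements, or that whatever one agent gives up, a second can give up something that reconciles them. These are the questions that arise when a group has to act on a disagreement.

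In this paper, we make removal a modality in its own right. The formula $[-_J^k]\varphi$ says that $\varphi$ holds however the members of $J$ remove weight at most $k$ from their bases. Removal is private: the context against which beliefs are evaluated does not change. The graded modality $\Box_J^k$ then factors as $[-_J^k]\Box_J^0$. The \emph{budget} of a formula is the largest weight it removes in consecutive steps, so the static logic is the fragment of budget 0. We obtain the following classification of satisfiability, in which every entry is a completeness result and only the first column was known.
\begin{center}
\begin{tabular}{l|cccc}
budget & $0$ & $1$ & $2$ & any fixed $b\ge 3$\\ \hline
one agent & PSPACE & PSPACE & PSPACE & PSPACE\\
any fixed $n\ge2$ agents & PSPACE & EXPTIME & NEXPTIME & $\Pi^0_1$
\end{tabular}
\end{center}
The decidable cases have the finite model property. In the undecidable case no effective proof system is sound and complete for finite models. Two further results explain this failure. First, it depends on \emph{distributed} belief: if all belief modalities are individual, the logic is decidable for any number of agents and without a bound on the budget. Second, it persists under minimal change. Minimum-weight contraction gives undecidability with two agents. With three agents, it suffices that each agent restores the consistency of an ungraded base once.

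The paper is organized as follows. Section~\ref{sec:frame} presents the framework and an example. Section~\ref{sec:alt} gives an equivalent semantics in terms of hypergraphs, whose vertices are units of weight and whose edges record which units a state violates. Section~\ref{sec:lower} contains the undecidability results and the lower bounds. Section~\ref{sec:small} gives decision procedures for budgets 1 and 2, and Section~\ref{sec:ind} treats individual belief.

We close the introduction with related work. Revision of multi-agent belief bases is studied in \cite{LS21b}, and forgetting of a formula named in the operator in \cite{dLLPS}. Their complexity results concern model checking and planning, where the bases are given as input. Belardinelli and Zhang \cite{BZ26} axiomatize a deterministic contraction on Kripke models by reduction axioms. Quantifying over changes is known to cause undecidability in sabotage logic \cite{LoRo03} and in arbitrary public announcement logic \cite{FvD08}. Our three-agent result is closer to the undecidability of group agency \cite{HS08}, where three independent choices likewise form a product. Tilings have also been encoded in lattices of finite sets to show that Medvedev's logic is undecidable \cite{AK26,Paw26}. There a single step may delete any number of elements, whereas our removal steps are bounded and, for one agent, give a decidable logic. Several of our tools are borrowed: fresh atoms for building bases \cite{Lor20,LR25}, elimination of types \cite{Pra79}, the random models that Gurevich and Shelah used for the G\"odel class \cite{GS83}, and the first-difference map of the stepping-up lemma of Ramsey theory \cite{EHR65}.

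\section{Framework}\label{sec:frame}

In this section, we recall the semantics of \cite{LR25} and add removal to it.

\subsection{Notation}

We fix a countably infinite set $\Atm$ of atoms and a set $\Agt=\{1,\dots,n\}$ of agents. The letter $J$ ranges over non-empty groups, and we write $i$ for $\{i\}$. Weights lie in $\Nat\cup\{\omega\}$, where $0\in\Nat$ and $\omega-1=\omega$. A sum of weights equals $\omega$ if some summand is $\omega$ or infinitely many are positive. Grades in formulas are written in binary. Our lower bounds use only the grades 0 and 1.

\subsection{Semantics}

The language $\Lang_0$ of explicit belief is given by
\[\alpha ::= p\mid\neg\alpha\mid\alpha\wedge\alpha\mid\triangle_i^k\alpha \qquad(p\in\Atm,\ i\in\Agt,\ 1\le k\le\omega).\]

\begin{definition}[\cite{LR25}]
A \emph{state} is a tuple $S=(\B_1,\dots,\B_n,V)$ with belief bases $\B_i\colon\Lang_0\to\Nat\cup\{\omega\}$ and a valuation $V\subseteq\Atm$. We put $S\models p$ iff $p\in V$, and $S\models\triangle_i^k\alpha$ iff $\B_i(\alpha)\ge k$, with the usual Boolean clauses. The \emph{distance} from $S$ to a state $u$ for the group $J$ is
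\[\rho_J(S,u)=\sum_{i\in J}\ \sum_{\alpha\,:\,u\not\models\alpha}\B_i(\alpha).\]
A \emph{model} is a pair $(S,U)$ of a state and a set of states, called the \emph{context}.
\end{definition}

A model is \emph{finite} if $U$ is finite and every state in $U\cup\{S\}$ has a finite valuation and bases of finite support. It is \emph{ungraded} if all weights in these states are 0 or 1.

\begin{definition}
We write $S\to_J S'$ if $S'=S$, or if $S'$ results from $S$ by subtracting $1$ from one positive weight $\B_i(\alpha)$ with $i\in J$. The relation $\to_J^k$ is the $k$-fold composition of $\to_J$.
\end{definition}

\subsection{Language}

The language $\Lang^-$ is given by
\[\varphi ::= \alpha\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Diamond_J^k\varphi\mid\dia{-_J^k}\varphi\qquad(\alpha\in\Lang_0,\ k\in\Nat).\]
The duals of the two modalities are $\Box_J^k$ and $[-_J^k]$. We abbreviate $\dia{-_J^1}$ to $\dia J$ and $[-_J^1]$ to $[J]$. The formulas without removal form the static language $\Lang$ of \cite{LR25}.

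\begin{definition}
Formulas of $\Lang_0$ are evaluated at $S$, the Boolean clauses are as usual, and
\begin{align*}
(S,U)\models\Diamond_J^k\varphi &\iff (u,U)\models\varphi\text{ for some }u\in U\text{ with }\rho_J(S,u)\le k,\\
(S,U)\models\dia{-_J^k}\varphi &\iff (S',U)\models\varphi\text{ for some }S'\text{ with }S\to_J^kS'.
\end{align*}
\end{definition}

\begin{definition}
The \emph{cost} of a formula is defined by $\cost(\alpha)=\cost(\Diamond_J^k\varphi)=0$, $\cost(\neg\varphi)=\cost(\varphi)$, $\cost(\varphi\wedge\psi)=\max\{\cost(\varphi),\cost(\psi)\}$ and $\cost(\dia{-_J^k}\varphi)=k+\cost(\varphi)$. Its \emph{budget} is the largest cost of a subformula. The fragment $\Lang^-_b$ consists of the formulas of budget at most $b$.
\end{definition}

The budget restricts neither the grades nor the nesting of belief modalities. Since $\dia{-_J^k}$ is equivalent to $k$ copies of $\dia J$, we assume in all proofs that removals have grade 1. For a fixed budget this increases size only linearly.

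\subsection{Conceptual Analysis}

We have $\rho_J(S,u)\le k$ iff $\rho_J(S',u)=0$ for some $S'$ with $S\to_J^kS'$. The informal reading of grades therefore becomes a validity:
\[\Box_J^k\varphi\leftrightarrow[-_J^k]\Box_J^0\varphi.\]
The next example shows that removal, in turn, cannot be recovered from grades.

\begin{example}
Three engineers inspect a bridge. Eli has the base $\{\neg p\}$ (the cables are unsound) and Fay has the base $\{\neg q\}$ (the deck is unsound). For Dora we compare the bases $\{p,q\}$ and $\{p\vee q,\ p\wedge q\}$. All weights are 1, and the context contains all states. Both of Dora's bases charge a state one unit for each of $p,q$ that it falsifies. So every group has the same graded beliefs in the two cases. Now ask whether one concession by Dora can settle both of her disagreements:
\[\dia{\mathit{Dora}}\big(\Diamond^0_{\{\mathit{Dora},\mathit{Eli}\}}\top\wedge\Diamond^0_{\{\mathit{Dora},\mathit{Fay}\}}\top\big).\]
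This is false for the first base. It is true for the second, from which she can drop $p\wedge q$.
\end{example}

Given $\chi\in\Lang$, prefix Dora's formulas with enough double negations that none of them occurs in $\chi$. The two states then agree on $\chi$ and still differ on the displayed formula. Hence removal cannot be eliminated by reduction axioms.

\section{Alternative semantics}\label{sec:alt}

The example shows that we must record which units of weight a state violates, and not only how many. We call these units tokens.

\begin{definition}
A \emph{token structure} over a finite set $\Lambda$ of labels consists of a countable set $T=T_1\sqcup\dots\sqcup T_n$ of \emph{tokens} and a set of \emph{edges} $(X,\sigma)$, where $X\subseteq T$ and $\sigma\in\Lambda$. Agent $i$ \emph{owns} the tokens in $T_i$, and $T_J=\bigcup_{i\in J}T_i$. \emph{Token formulas} are given by
\[\theta::=\top\mid\Diamond_J^f\mid\neg\theta\mid\theta\wedge\theta\mid\dia J\theta\qquad(f\colon\Lambda\to\Nat\cup\{-1\}).\]
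The formulas $\Diamond_J^f$ are called \emph{tests} and have cost 0. Token formulas are evaluated at finite sets $R\subseteq T$. An edge $(X,\sigma)$ \emph{verifies} $\Diamond_J^f$ at $R$ if $|(X\cap T_J)\setminus R|\le f(\sigma)$, and a test holds at $R$ if some edge verifies it there. We write $R\to_JR'$ if $R'=R$ or $R'=R\cup\{x\}$ with $x\in T_J$. Then $R\models\dia J\theta$ iff $R'\models\theta$ for some such $R'$. The structure \emph{satisfies} $\theta$ if $\emptyset\models\theta$.
\end{definition}

Suppose that $\theta$ has cost at most $b$ and that its tests take values at most $K\ge0$. Throughout, we put
\[L=K+b+1.\]
If an edge has more than $L$ tokens of some agent, we may keep just $L$ of them. More than $K$ of these lie outside any $R$ with $|R|\le b$, so the edge verifies the same tests at $R$ as before. Thus $\theta$, if satisfiable, is satisfied by a \emph{truncated} structure, whose edges have at most $L$ tokens of each agent.

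We now reduce $\Lang^-$ to token formulas. Fix $\varphi\in\Lang^-_b$, and let $K$ be the largest finite grade of a $\triangle$ or $\Diamond$ in $\varphi$, or 0 if there is none. Subformulas include those below a $\triangle$. Let $\Sub_d$ be the set of subformulas of $\varphi$ with at most $d$ nested $\Diamond$'s. Let $\Nm\subseteq\Sub_0$ be the set of \emph{named} formulas, that is, of those $\alpha$ for which some $\triangle_i^k\alpha$ is a subformula of $\varphi$. The weights of named formulas are visible to $\varphi$, so we record them in a \emph{table} $m\colon\Agt\times\Nm\to\Nat\cup\{\omega\}$ instead of turning them into tokens.

A \emph{$d$-type} is a pair $\tau=(\Gamma_\tau,m_\tau)$, where $\Gamma_\tau\subseteq\Sub_d$ and $m_\tau$ is a table with values in $\{0,\dots,L,\omega\}$. Types of different levels $d$ are regarded as distinct, and there are no $(-1)$-types. Given a $d$-type $\tau$ and a table $m$, we translate each $\psi\in\Sub_d$ into a token formula $\psi^m$ whose labels are the $(d-1)$-types. The translation commutes with $\neg$ and $\wedge$, and:
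\begin{itemize}
\item $p^m$ is $\top$ if $p\in\Gamma_\tau$, and $\bot$ otherwise;
\item $(\triangle_i^k\alpha)^m$ is $\top$ if $m(i,\alpha)\ge k$, and $\bot$ otherwise;
\item $(\Diamond_J^k\chi)^m=\Diamond_J^f$, where $f(\sigma)=k-m(J,\sigma)$ if $\chi\in\Gamma_\sigma$ and $m(J,\sigma)\le k$, and $f(\sigma)=-1$ otherwise; here $m(J,\sigma)=\sum_{i\in J}\sum_{\alpha\in\Nm\setminus\Gamma_\sigma}m(i,\alpha)$;
\item $(\dia J\chi)^m=\dia J\chi^m\vee\bigvee_{m'}\chi^{m'}$, where $m'$ ranges over the tables obtained by subtracting 1 from one positive entry $m(i,\alpha)$ with $i\in J$.
\end{itemize}
Let $\theta_\tau$ be the conjunction of $\psi^{m_\tau}$ for $\psi\in\Gamma_\tau$ and of $\neg\psi^{m_\tau}$ for $\psi\in\Sub_d\setminus\Gamma_\tau$. It has cost at most $b$, and its tests take values at most $K$. For fixed $b$, its size is polynomial in $|\varphi|$ when a test counts as one symbol, and the values $f(\sigma)$ are computable in polynomial time. Types then have polynomial size, so there are exponentially many.

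\begin{definition}
A $d$-type $\tau$ is \emph{(finitely) realizable} if $\theta_\tau$ is satisfied by a (finite) token structure all of whose edges are labelled by (finitely) realizable $(d-1)$-types.
\end{definition}

\begin{lemma}\label{lem:red}
Let $\varphi\in\Sub_d$. Then $\varphi$ is satisfiable iff $\varphi\in\Gamma_\tau$ for some realizable $d$-type $\tau$. If such a $\tau$ is finitely realizable, then $\varphi$ has a finite model.
\end{lemma}
\begin{proof}
Fix a context $U$. For a state $S$, let $\tau_l(S)$ consist of the members of $\Sub_l$ true at $(S,U)$ and of the table of $S$, with finite entries above $L$ replaced by $L$. We show by induction on $l$ that $\tau_l(S)$ is realizable for every $S$.

The tokens of agent $i$ are the triples $(i,\beta,j)$ with $\beta\in\Lang_0\setminus\Nm$ and $0\le j<\B_i(\beta)$. If $l>0$, each $u\in U$ gives an edge $(X,\sigma)$, where $X$ is the set of tokens $(i,\beta,j)$ with $u\not\models\beta$, and $\sigma=\tau_{l-1}(u)$. Let $S[R,m]$ be obtained from $S$ by removing one unit of weight for each token in $R$ and giving the named formulas the weights in $m$. Then
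\begin{equation}\label{eq:dist}
\rho_J(S[R,m],u)=|(X\cap T_J)\setminus R|+m(J,\sigma).
\end{equation}
Moreover, the $\to_J$-successors of $S[R,m]$ are the states $S[R',m]$ with $R\to_JR'$ and the states $S[R,m']$ with $m'$ as in the translation. Induction on $\psi\in\Sub_l$ thus gives
\begin{equation}\label{eq:transl}
(S[R,m],U)\models\psi\iff R\models\psi^m.
\end{equation}
Replacing finite entries above $L$ by $L$ does not change $\psi^m$, since such entries stay above $K$ after $b$ subtractions. So the structure satisfies $\theta_{\tau_l(S)}$.

Conversely, choose a witnessing structure $H_\tau$ for every realizable type $\tau$ of level at most $d$, with pairwise disjoint sets of tokens. Take distinct atoms $\mathit{in}_\tau$ and $q_x$, one for each such type and each token, that do not occur in $\varphi$. Let $\B_i^\tau$ give weight $m_\tau(i,\alpha)$ to each $\alpha\in\Nm$, weight $\omega$ to $\mathit{in}_\tau$, weight 1 to $q_x$ for each token $x$ of $i$ in $H_\tau$, and weight 0 to everything else. A \emph{$\tau$-state} is a state with these bases whose valuation agrees with $\Gamma_\tau$ on the atoms of $\varphi$. For each $\tau$ and each edge $(X,\sigma)$ of $H_\tau$, put into $U$ the $\sigma$-state with valuation
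\[(\Gamma_\sigma\cap\Atm)\cup\{\mathit{in}_\tau\}\cup\{q_x: x\text{ a token of }H_\tau,\ x\notin X\}.\]
We claim that if $\tau$ has level $l$, the members of $\Sub_l$ true at a $\tau$-state $S$ are those in $\Gamma_\tau$. We argue by induction on $l$. Define $S[R,m]$ as before, a token $x$ standing for $q_x$. The states of $U$ that do not come from $H_\tau$ falsify $\mathit{in}_\tau$ and are at distance $\omega$ from $S[R,m]$. By the induction hypothesis, the state that comes from an edge $(X,\sigma)$ of $H_\tau$ satisfies exactly the members of $\Sub_{l-1}$ in $\Gamma_\sigma$, so \eqref{eq:dist} holds for it. Removing a unit from $\mathit{in}_\tau$ changes nothing. Hence \eqref{eq:transl} holds again, and the claim follows because $H_\tau$ satisfies $\theta_\tau$. If we use only finitely realizable types and finite structures, the construction gives a finite model.
\end{proof}

\section{Undecidability and lower bounds}\label{sec:lower}

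The formulas in this section contain no $\triangle$ and apply belief modalities only to propositional formulas. For them there are simpler ways to pass between models and tokens.

Given a model $(S,U)$, an \emph{item} of agent $i$ is a pair $(i,\beta)$ with $\B_i(\beta)>0$. An \emph{$i$-move} is a set of at most one item of $i$. For a finite set $R$ of items, $R\models\psi$ means that $\psi$ holds after 1 is subtracted from the weight of each item in $R$. The following facts are immediate.
\begin{itemize}
\item[(R1)] If $R\models[i]\psi$, then $R\cup X\models\psi$ for every $i$-move $X$.
\item[(R2)] If $R\models\dia i\psi$ and $R$ has no item of $i$, then $R\cup X\models\psi$ for some $i$-move $X$.
\item[(R3)] The truth of $\Diamond_J^k\alpha$ at $R$ depends only on the items of members of $J$ in $R$, and is preserved when $R$ grows.
\end{itemize}
Conversely, let $H$ be a token structure whose labels are sets of atoms, and take a fresh atom $q_x$ for each token. In the model $\mathit{Mod}(H)$, the actual valuation is empty and agent $i$ has the ungraded base $\{q_x:x\in T_i\}$. For each edge $(X,\sigma)$, the context contains the state with empty bases and valuation $\sigma\cup\{q_x:x\notin X\}$. Items can be identified with tokens, and $R\models\Diamond_J^k\alpha$ iff some edge has $\sigma\models\alpha$ and $|(X\cap T_J)\setminus R|\le k$. This model is ungraded, and it is finite if $H$ is.

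\subsection{Budget three}

A \emph{tile} $t$ assigns a colour $t(z)$ to each side $z\in\{\mathsf E,\mathsf W,\mathsf N,\mathsf S\}$. A tiling places tiles on a grid so that adjacent sides have the same colour. Given a finite set of tiles, it is $\Pi^0_1$-complete to decide whether it tiles $\Nat^2$ \cite{Ber66}. It is $\Sigma^0_1$-complete to decide whether it tiles some finite torus $\mathbb Z_M^2$ \cite{GK72}.

We use four \emph{sorts}: columns $c$, links between columns $\hat c$, rows $r$, and links between rows $\hat r$. Their owners are $o(c)=o(\hat r)=1$ and $o(\hat c)=o(r)=2$. Each sort also serves as an atom of that sort. The other atoms have two sorts each, as follows, where $t$ ranges over tiles and $\gamma$ over colours:
\begin{center}
\begin{tabular}{l|ccccc}
atom & $\mathsf E,\mathsf W$ & $\mathsf N,\mathsf S$ & $p_t$ & $h_\gamma$ & $v_\gamma$\\ \hline
sorts & $c,\hat c$ & $r,\hat r$ & $c,r$ & $\hat c,r$ & $c,\hat r$
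\end{tabular}
\end{center}
For an atom $p$, let $\pos p$ be $\Diamond_J^0p$, where $J$ is the set of owners of the sorts of $p$. For a sort $a$, put
\[\forall a\,\psi=[o(a)](\pos a\to\psi),\qquad\exists a\,\psi=\dia{o(a)}(\pos a\wedge\psi).\]
Let $\Phi\in\Lang^-_3$ be the conjunction of the following formulas.
\begin{align*}
&\exists c\,\top\ \wedge\ \exists r\,\top\tag{T0}\\
&\forall c\,\exists\hat c\,\pos{\mathsf E}\ \wedge\ \forall\hat c\,\exists c\,\pos{\mathsf W}\ \wedge\ \forall r\,\exists\hat r\,\pos{\mathsf N}\ \wedge\ \forall\hat r\,\exists r\,\pos{\mathsf S}\tag{T1}\\
&\textstyle\forall c\,\forall r\bigvee_t\pos{p_t}\ \wedge\ \forall\hat c\,\forall r\bigvee_\gamma\pos{h_\gamma}\ \wedge\ \forall c\,\forall\hat r\bigvee_\gamma\pos{v_\gamma}\tag{T2}\\
&\forall c\,\forall\hat c\,\forall r\,\neg(\pos z\wedge\pos{p_t}\wedge\pos{h_\gamma})\quad\text{for }z\in\{\mathsf E,\mathsf W\},\ \gamma\ne t(z)\tag{T3}\\
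&\forall c\,\forall r\,\forall\hat r\,\neg(\pos z\wedge\pos{p_t}\wedge\pos{v_\gamma})\quad\text{for }z\in\{\mathsf N,\mathsf S\},\ \gamma\ne t(z)\tag{T4}
\end{align*}

\begin{lemma}\label{lem:tile}
If the tiles tile $\Nat^2$ (a torus), then $\Phi$ has an ungraded (finite ungraded) model. If $(S,U)\models\Phi$, then they tile $\Nat^2$, and if moreover the bases of $S$ have finite support, then they tile a torus.
\end{lemma}
\begin{proof}
Let $(t_{kl})$ be a tiling of $I^2$, where $I$ is $\Nat$ or $\mathbb Z_M$. For each sort $a$ and each $k\in I$, take a token $a_k$ owned by $o(a)$. The structure $H$ has the following edges, each labelled by a single atom:
\begin{gather*}
\{a_k\}:a,\qquad\{c_k,\hat c_k\}:\mathsf E,\qquad\{\hat c_k,c_{k+1}\}:\mathsf W,\qquad\{r_l,\hat r_l\}:\mathsf N,\qquad\{\hat r_l,r_{l+1}\}:\mathsf S,\\
\{c_k,r_l\}:p_{t_{kl}},\qquad\{\hat c_k,r_l\}:h_{t_{kl}(\mathsf E)},\qquad\{c_k,\hat r_l\}:v_{t_{kl}(\mathsf N)}.
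\end{gather*}
In $\mathit{Mod}(H)$, the formula $\pos p$ holds at $R$ iff $R$ includes an edge labelled $p$. Nested quantifiers in $\Phi$ have distinct sorts, so $\forall a$ and $\exists a$ range exactly over the tokens $a_k$. Then (T0)--(T2) hold by construction, and (T3) and (T4) hold because adjacent colours match.

Now let $(S,U)\models\Phi$. An \emph{$a$-move} is an $o(a)$-move $X$ with $X\models\pos a$. Let $X$ be a $c$-move. By (T1), (R1) and (R2), there is an $o(\hat c)$-move $\hat X$ with $X\cup\hat X\models\pos{\hat c}\wedge\pos{\mathsf E}$. Since $o(c)\ne o(\hat c)$, (R3) gives $\hat X\models\pos{\hat c}$, so $\hat X$ is a $\hat c$-move. Fix one such $\hat X$ for each $X$, and do the same for the other three conjuncts of (T1). Starting from (T0) and iterating these choices, we obtain moves $X_k,\hat X_k,Y_l,\hat Y_l$ of sorts $c,\hat c,r,\hat r$ with
\[X_k\cup\hat X_k\models\pos{\mathsf E},\quad\hat X_k\cup X_{k+1}\models\pos{\mathsf W},\quad Y_l\cup\hat Y_l\models\pos{\mathsf N},\quad\hat Y_l\cup Y_{l+1}\models\pos{\mathsf S}.\]
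By (R1) and (R3), the universal quantifiers in (T2)--(T4) can be instantiated with any moves of the appropriate sorts. Let $t_{kl}$ be the first tile $t$, in some fixed order, with $X_k\cup Y_l\models\pos{p_t}$. Choose $\gamma$ with $\hat X_k\cup Y_l\models\pos{h_\gamma}$. Applying (T3) and (R3) to $X_k\cup\hat X_k\cup Y_l$ and to $X_{k+1}\cup\hat X_k\cup Y_l$ gives $t_{kl}(\mathsf E)=\gamma=t_{k+1,l}(\mathsf W)$. Vertical matching follows from (T4) in the same way.

If the bases of $S$ have finite support, there are finitely many moves. As $X_{k+1}$ is a function of $X_k$, and $Y_{l+1}$ of $Y_l$, both sequences are eventually periodic. The tile $t_{kl}$ depends only on $X_k$ and $Y_l$, so we obtain a tiling of a torus.
\end{proof}

\begin{theorem}\label{th:undec}
Let $n\ge2$ and $b\ge3$. For $\Lang^-_b$ and for $\Lang^-$, satisfiability is $\Pi^0_1$-complete and satisfiability in finite models is $\Sigma^0_1$-complete. In particular, the formulas valid in all finite models are not recursively enumerable.
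\end{theorem}
\begin{proof}
Hardness follows from Lemma~\ref{lem:tile}. Finite models can be enumerated and truth in them is decidable, so finite satisfiability is in $\Sigma^0_1$.

A token structure can be seen as a first-order structure on tokens and edges, with an incidence relation and unary predicates for owners and labels. A token formula then translates into a first-order sentence, with one quantifier for each removal. By the completeness and L\"owenheim--Skolem theorems, its satisfiability over a given set of labels is in $\Pi^0_1$. By Lemma~\ref{lem:red}, $\varphi$ is satisfiable iff one can choose a set of types at each level so that $\varphi$ belongs to a chosen type of the top level and each chosen $\tau$ has $\theta_\tau$ satisfiable over the chosen types of the level below. This is a finite disjunction of finite conjunctions of $\Pi^0_1$ conditions.
\end{proof}

\begin{remark}
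The reduction does not depend on the freedom to choose the context. If $H$ is finite, the valuations in the context of $\mathit{Mod}(H)$, restricted to the relevant atoms, are described by one propositional formula. Add it to every base of the actual state with weight $\omega$, and let the context be the set of all states. Then $\Phi$ remains true. Hence the formulas true in this universal context at all states with finitely supported bases are not recursively enumerable either.
\end{remark}

\subsection{Minimal change}

The theory of belief change usually requires removals to be minimal \cite{Han99}. We consider a counting and a qualitative version of this requirement.

\begin{definition}
The formula $[\div_i\alpha]\psi$ (\emph{minimum-weight contraction}) holds at $(S,U)$ iff $(S',U)\models\psi$ for all $S'$ with $S\to_i^kS'$ and $(S',U)\models\Diamond_i^0\neg\alpha$, where $k$ is the least number for which such an $S'$ exists. If there is no such number, the formula holds. The formula $[!_i]\psi$ (\emph{maxichoice consolidation}) holds iff $\psi$ holds whenever $\B_i$ is replaced by a base that is pointwise maximal among the $\B_i'\le\B_i$ making $\Diamond_i^0\top$ true.
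\end{definition}

\begin{theorem}\label{th:minimal}
In each of the following cases satisfiability is undecidable, and the formulas valid in all finite models are not recursively enumerable:
\begin{enumerate}
\item[(a)] $n\ge2$, and the language is $\Lang$ extended by $[\div_i\alpha]$;
\item[(b)] $n\ge3$, and the language has only atoms, Boolean connectives, $\Diamond_J^0$ and $[!_i]$.
\end{enumerate}
Both statements also hold over ungraded models.
\end{theorem}
\begin{proof}
In each case we modify $\Phi$ so that Lemma~\ref{lem:tile} remains true.

(a) Let $i=o(a)$ and $G_a=\neg\Diamond_i^0a\wedge\Diamond_i^1a$. Where $G_a$ holds, the minimum-weight contractions of $\neg a$ are exactly the unit removals by $i$ that make $\pos a$ true. Replace $\forall a\,\psi$ by $G_a\wedge[\div_i\neg a]\psi$ and $\exists a\,\psi$ by $G_a\wedge\neg[\div_i\neg a]\neg\psi$. These are equivalent to $G_a\wedge\forall a\,\psi$ and $G_a\wedge\exists a\,\psi$. All quantifiers occur positively in $\Phi$, so the new formula implies $\Phi$. It holds in the model built from a tiling, because $G_a$ is true there as long as no token of sort $a$ has been removed.

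(b) Change the owners to $o(c)=1$, $o(r)=2$ and $o(\hat c)=o(\hat r)=3$. Define the quantifiers with $[!_i]$ and its dual in place of $[i]$ and $\dia i$. Nested quantifiers now have distinct owners, so each agent consolidates at most once, starting from her initial base. Her possible outcomes do not depend on the other bases, and $\pos p$ depends only on the bases of the owners of the sorts of $p$. So the second half of the proof of Lemma~\ref{lem:tile} applies, with an $i$-move meaning an outcome for $i$, and a union of moves meaning their joint execution. An outcome keeps each formula with its full weight or drops it, so a base of finite support has finitely many outcomes.

For the first half, keep the tokens of $H$ with their new owners. The new edges are all triples consisting of one token of each of the agents $1,2,3$. Each is labelled by the atoms of the old edges that it includes. For each of these agents $\Diamond_i^0\top$ is initially false, and her outcomes are the removals of a single token. Since every old edge extends to a triple, $\pos p$ again holds at $R$ iff $R$ includes an old edge labelled $p$. The verification of (T0)--(T4) is unchanged.
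\end{proof}

\subsection{Budgets one and two}

We use two known hardness results. It is EXPTIME-hard to decide, for basic modal formulas $\chi$ and $\chi'$, whether some Kripke model satisfies $\chi$ everywhere and $\chi'$ somewhere \cite{Sch91,BdRV01}. Satisfiability is NEXPTIME-hard for the logic $\mathbf{S5}^2$ of products $W_1\times W_2$, whose modality $\mathsf A_i$ quantifies universally over the $i$-th coordinate \cite{Mar99}. In both problems countable models suffice.

\begin{lemma}\label{lem:hard}
For $n\ge2$, satisfiability is EXPTIME-hard for $\Lang^-_1$ and NEXPTIME-hard for $\Lang^-_2$.
\end{lemma}
\begin{proof}
Let $G=\{1,2\}$ and $\bar\imath=3-i$. For each subformula $\psi$ of the input take an atom $p_\psi$, and put $P_\psi=\Diamond_G^0p_\psi$. Let $\mathit{Bool}$ be the conjunction of the equivalences $P_{\neg\psi}\leftrightarrow\neg P_\psi$ and $P_{\psi\wedge\psi'}\leftrightarrow P_\psi\wedge P_{\psi'}$ for the subformulas of these shapes. For a point $w$ of a model of the input, let $\sigma(w)=\{p_\psi:w\models\psi\}$.

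\emph{Budget one.} Take further atoms $e_1,e_2$. Our formula is the conjunction of $\Box_G^0\bot$, of $\dia1P_{\chi'}$ and, for $i\in G$, of $\Box_{\bar\imath}^0\neg e_i$ and
\begin{align}
&\textstyle[i]\big(\Diamond_G^0\top\to P_\chi\wedge\mathit{Bool}\wedge\bigwedge_{\Diamond\psi}(P_{\Diamond\psi}\leftrightarrow\Diamond_G^1(e_i\wedge p_\psi))\big),\label{eq:src}\\
&\textstyle[\bar\imath]\big((\Diamond_G^1e_i\to\Diamond_G^0\top)\wedge\bigwedge_\psi(\Diamond_G^1(e_i\wedge p_\psi)\to P_\psi)\wedge\bigwedge_\psi(\Diamond_G^1(e_i\wedge\neg p_\psi)\to\neg P_\psi)\big).\label{eq:tgt}
\end{align}
Given a Kripke model for the input, give agent $i\in G$ a token $(w,i)$ for each world $w$. Take the edges $(\{(w,i)\},\sigma(w))$, and $(\{(w,i),(v,\bar\imath)\},\sigma(v)\cup\{e_i\})$ for each successor $v$ of $w$. At $\emptyset$, all antecedents in \eqref{eq:src} and \eqref{eq:tgt} are false. At $\{(w,i)\}$, the formula $P_\psi$ holds iff $w\models\psi$. The $e_i$-edges at distance 1 from it describe the successors of $w$, and the $e_{\bar\imath}$-edges at distance 1 describe $w$ itself. So the formula holds in $\mathit{Mod}(H)$.

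Conversely, let $(S,U)$ satisfy the formula. Take as worlds the items $x$ of agents in $G$ with $\{x\}\models\Diamond_G^0\top$. A world $x$ of agent $i$ sees a world $y$ of agent $\bar\imath$ if some $u\in U$ with $u\models e_i$ is at $G$-distance at most 1 both after the move $\{x\}$ and after the move $\{y\}$. Let an atom $q$ be true at $x$ iff $\{x\}\models P_q$. We show by induction that $x\models\psi$ iff $\{x\}\models P_\psi$. Only the modal case needs an argument.

If $\{x\}\models P_{\Diamond\psi}$, then \eqref{eq:src} gives $u\models e_i\wedge p_\psi$ at distance at most 1 after $\{x\}$. Hence $\rho_G(S,u)\le2$. By $\Box_{\bar\imath}^0\neg e_i$, the state $u$ violates some item $y$ of $\bar\imath$, so it is at distance at most 1 after $\{y\}$. By \eqref{eq:tgt}, $y$ is a world with $\{y\}\models P_\psi$, and $x$ sees it. If, conversely, $x$ sees $y$ through $u$ and $\{y\}\models P_\psi$, then $u\models p_\psi$ by \eqref{eq:tgt}, and $\{x\}\models P_{\Diamond\psi}$ by \eqref{eq:src}. Thus $\chi$ holds everywhere, and $\Box_G^0\bot\wedge\dia1P_{\chi'}$ provides a world satisfying $\chi'$.

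\emph{Budget two.} Put $\forall_i\psi=[i](\Diamond_i^0\top\to\psi)$, and let $\exists_i$ be its dual. For an $\mathbf{S5}^2$-formula $\chi$, take
\[\exists_1\exists_2P_\chi\ \wedge\ \forall_1\forall_2\mathit{Bool}\ \wedge\ \bigwedge_{\mathsf A_i\psi}\forall_{\bar\imath}\big((\exists_iP_{\mathsf A_i\psi}\to\forall_iP_\psi)\wedge(\forall_iP_\psi\to\forall_iP_{\mathsf A_i\psi})\big).\]
Given a model of this formula, let $W_i$ be the set of $i$-moves that satisfy $\Diamond_i^0\top$. By (R1)--(R3), the quantifiers $\forall_i,\exists_i$ range exactly over $W_i$. Let $q$ be true at $(X_1,X_2)$ iff $X_1\cup X_2\models P_q$. The last two conjuncts extend this equivalence to all subformulas of $\chi$, and the first makes $\chi$ true somewhere. Conversely, given a model of $\chi$ with $W_1,W_2$ disjoint, take $T_i=W_i$ and the edges $(\{w_1,w_2\},\sigma(w_1,w_2))$. In $\mathit{Mod}(H)$ the quantifiers range over $W_1$ and $W_2$, and $\{w_1,w_2\}\models P_\psi$ iff $(w_1,w_2)\models\psi$. So the formula holds.
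\end{proof}

\section{Satisfiability checking for small budgets}\label{sec:small}

In this section, we match the bounds of Lemma~\ref{lem:hard}. We fix a finite set $\Lambda$ of labels and a token formula $\theta$ over it, whose tests take values at most $K$. By tests we mean those occurring in $\theta$.

First let $b=2$ and $\cost(\theta)\le2$. Only sets of at most two tokens are ever evaluated; we call them \emph{small}. Let $F_j$ be the set of subformulas of $\theta$ of cost at most $2-j$. Witnesses for a pair of tokens create new pairs, which need witnesses of their own. We show that it suffices to provide them for one pair of each pattern.

\begin{definition}
A \emph{description} consists of a finite set $D$ of tokens with owners and a set $\lambda(R)\subseteq F_{|R|}$ for each small $R\subseteq D$, such that:
\begin{itemize}
\item[(D1)] $\theta\in\lambda(\emptyset)$, and membership in $\lambda(R)$ respects $\top$, $\neg$ and $\wedge$ on $F_{|R|}$;
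\item[(D2)] every test in $\lambda(R)$ belongs to $\lambda(R')$ for all small $R'\supseteq R$;
\item[(D3)] if $\dia J\psi\in F_{|R|}$, $R\to_JR'$ and $\psi\in\lambda(R')$, then $\dia J\psi\in\lambda(R)$.
\end{itemize}
An edge $(X,\sigma)$ with $X\subseteq D$ and $\sigma\in\Lambda$ is \emph{safe} if, for every small $R\subseteq X$, the tests it verifies at $R$ belong to $\lambda(R)$. A small set $R$ is \emph{fulfilled} if every test in $\lambda(R)$ is verified at $R$ by a safe edge, and for every $\dia J\psi\in\lambda(R)$ there is $R'$ with $R\to_JR'$ and $\psi\in\lambda(R')$. An \emph{embedding} is an injection that preserves owners and the values of $\lambda$ on all small subsets of its domain. Two sets are \emph{similar} if there is a bijective embedding between them. A \emph{certificate} is a description in which every small set is similar to a fulfilled one.
\end{definition}

\begin{lemma}\label{lem:two}
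If $\theta$ is satisfiable, it has a certificate with at most $2^{O(|\theta|)}L$ tokens. If $\theta$ has a certificate, it is satisfied by a finite token structure.
\end{lemma}
\begin{proof}
Take a truncated structure satisfying $\theta$, and let $\lambda(R)$ consist of the members of $F_{|R|}$ true at $R$. Then (D1)--(D3) hold, and all edges are safe. There are $2^{O(|\theta|)}$ similarity classes of small sets. Choose one $R$ in each. Let $D$ consist of their tokens, a witnessing token for each $\dia J\psi\in\lambda(R)$ that needs one, and the at most $nL$ tokens of a verifying edge for each test in $\lambda(R)$. The restriction of $\lambda$ to $D$ is a certificate.

For the second claim, suppose first that every small set is fulfilled. Take the tokens $D$ and all safe edges. A safe edge $(X,\sigma)$ that verifies a test at a small set $R$ also verifies it at $R\cap X$. The test is then in $\lambda(R\cap X)$, and in $\lambda(R)$ by (D2). Together with (D1), (D3) and fulfilment, this shows by induction on $\psi\in F_{|R|}$ that $R\models\psi$ iff $\psi\in\lambda(R)$. So $\theta$ is satisfied.

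It remains to turn a certificate $(D,\lambda)$, where we may assume $D\ne\emptyset$, into a description $(D',\lambda')$ in which every small set is fulfilled. We use a random construction as in \cite{GS83}. The \emph{kind} of $x\in D$ consists of its owner and $\lambda(\{x\})$. Let $D'$ contain $M$ tokens of each kind, and put $\lambda'(\emptyset)=\lambda(\emptyset)$. For each pair of distinct tokens of $D'$, independently, choose $x,y\in D$ of the same respective kinds uniformly at random, allowing $x=y$. Give the pair the value $\lambda(\{x,y\})\cap F_2$. Conditions (D1)--(D3) are inherited for every outcome. When $x=y$, condition (D3) uses $\{x\}\to_J\{x\}$.

Fix a small $R^*\subseteq D$ and a kind-preserving injection $s\colon R^*\to D'$. It has $M'=\lfloor(M-2)/|D|\rfloor$ kind-preserving injective extensions to $D$ whose images are pairwise disjoint outside $s(R^*)$. Each of them preserves the values of all pairs not included in $R^*$ with probability at least some $\varepsilon>0$ that does not depend on $M$. These events concern disjoint sets of pairs and are therefore independent. There are $O(M^2)$ choices of $s$, and $M^2(1-\varepsilon)^{M'}$ tends to 0. So for large $M$ there is an outcome in which every embedding of a small subset of $D$ into $D'$ extends to an embedding of $D$.

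In this outcome, let $R\subseteq D'$ be small. If $R$ is similar to a subset of $D$, then it is similar to a fulfilled one, say $R^*$. An embedding of $D$ that maps $R^*$ onto $R$ carries over all witnesses, since the safety of an edge depends only on its own subsets. Otherwise $R$ is a pair for which $x=y$ was chosen. Then $\lambda'(R)$ contains no formula $\dia J\psi$, and it has the same tests as either singleton of $R$. That singleton is fulfilled by the previous case, and its edges verify these tests at $R$ too.
\end{proof}

When $b=1$ no pairs have to be described, and guessing can be replaced by elimination.

\begin{lemma}\label{lem:one}
If $\cost(\theta)\le1$, satisfiability of $\theta$ is decidable in time polynomial in $2^{|\theta|}$, $|\Lambda|$ and $(L+1)^n$.
\end{lemma}
\begin{proof}
The \emph{shape} $e$ of an edge consists of its label and its numbers $c_1,\dots,c_n\le L$ of tokens of each agent. The shape determines the set $\mathit{ver}_0(e)$ of tests verified at $\emptyset$. If $c_i>0$, it also determines the set $\mathit{ver}_i(e)$ of tests verified at $\{x\}$, for $x$ a token of $i$ in the edge. A \emph{kind} is now a pair $(i,\Delta)$ of an agent and a set of tests. Such a set assigns a truth value to every subformula of cost 0.

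We try every set $\Delta_0$ of subformulas that contains $\theta$ and respects the Boolean connectives. Initially $Q$ consists of the kinds $(i,\Delta)$ such that $\Delta$ contains the tests in $\Delta_0$ and falsifies $\psi$ for each subformula $\dia J\psi\notin\Delta_0$ with $i\in J$. A shape $e$ is \emph{available} if $\mathit{ver}_0(e)\subseteq\Delta_0$ and, whenever $c_i>0$, some $(i,\Delta)\in Q$ has $\mathit{ver}_i(e)\subseteq\Delta$. We repeatedly delete from $Q$ any $(i,\Delta)$ that violates the following condition: every test in $\Delta\setminus\Delta_0$ belongs to $\mathit{ver}_i(e)$ for some available $e$ with $c_i>0$ and $\mathit{ver}_i(e)\subseteq\Delta$. When $Q$ is stable, we accept if
\begin{itemize}
\item every test in $\Delta_0$ belongs to $\mathit{ver}_0(e)$ for some available $e$, and
\item a subformula $\dia J\psi$ is in $\Delta_0$ iff $\psi\in\Delta_0$ or some $(i,\Delta)\in Q$ with $i\in J$ makes $\psi$ true.
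\end{itemize}
This takes the stated time.

Suppose a truncated structure satisfies $\theta$, and let $\Delta_0$ consist of the subformulas true at $\emptyset$. Give each token $x$ the kind formed by its owner and the tests true at $\{x\}$. These kinds are initially in $Q$, and as long as they are, the shapes of all edges are available. A test true at $\{x\}$ and false at $\emptyset$ is verified by an edge containing $x$. So none of these kinds is ever deleted, and we accept.

Conversely, suppose we accept. Take $L$ tokens of each surviving kind. Take all edges that verify only tests of $\Delta_0$ at $\emptyset$, and only tests of the kind of $x$ at $\{x\}$, for each of their tokens $x$. The stability of $Q$ and the first acceptance condition show that the tests true at $\emptyset$ are those of $\Delta_0$, and that the tests true at $\{x\}$ are those of its kind. By the second condition, the subformulas true at $\emptyset$ are those in $\Delta_0$.
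\end{proof}

\begin{theorem}\label{th:small}
Every satisfiable formula of $\Lang^-_2$ has a finite model. For $n\ge2$, satisfiability is EXPTIME-complete for $\Lang^-_1$ and NEXPTIME-complete for $\Lang^-_2$.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:red}. By Lemma~\ref{lem:two} and induction on the level, every realizable type is finitely realizable. For $\Lang^-_1$, compute the realizable types level by level using Lemma~\ref{lem:one}. For $\Lang^-_2$, guess a set of types at each level. For each guessed $\tau$, guess and check a certificate for $\theta_\tau$, together with its witnesses, over the guessed types of the level below. Since $|\theta_\tau|$ is polynomial, and $L$ and the number of types are at most exponential, both procedures take exponential time. Hardness is Lemma~\ref{lem:hard}.
\end{proof}

\section{Satisfiability checking for individual belief}\label{sec:ind}

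A formula, or a token formula, is \emph{individual} if each of its $\Diamond$'s is indexed by a single agent. Removals may still be made by groups. In the proof of Lemma~\ref{lem:tile}, a move that answers another move was also usable as a first move, and this generated the infinite sequences. For individual formulas we can stop this process by forbidding late witnesses to be removed early. We then show that no individual formula notices the prohibition.

In this section $\theta$ is an individual token formula of cost at most $b$, whose tests take values at most $K$.

\begin{definition}
Consider a finite token structure in which each token has a \emph{rank} in $\{1,\dots,b+1\}$. A list of distinct tokens of one agent is \emph{legal} if its $j$-th entry has rank at most $j$, for all $j$. A set $R$ is \emph{feasible} if every $R\cap T_i$ has a legal listing. The structure is \emph{ranked} if $T$ is feasible. The relation $\Vdash$ is defined on feasible sets like $\models$, with two changes:
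\begin{itemize}
\item $R\Vdash\dia J\psi$ iff $R'\Vdash\psi$ for some feasible $R'$ with $R\to_JR'$;
\item $R\Vdash\Diamond_i^f$ iff there are an edge $(X,\sigma)$ and a feasible $A$ with $(R\cup X)\cap T_i\subseteq A\subseteq T_i$ and $|A\setminus R|\le f(\sigma)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:select}
If $\theta$ is satisfiable over $\Lambda$, then $\emptyset\Vdash\theta$ in a truncated ranked structure over $\Lambda$ whose size is bounded by a computable function of $|\theta|$, $b$ and $K$. If $n=1$ and $b$ is fixed, the numbers of edges and of tokens of rank at most $b$ are polynomial in $|\theta|$.
\end{lemma}
\begin{proof}
Take a truncated structure $H$ satisfying $\theta$. For each agent $i$ and each finite $A\subseteq T_i$, we first find a set $Z_i(A)\subseteq T_i$ of bounded size with the following property:
\begin{itemize}
\item[(W)] if $R\cap T_i=A$, $y\in T_i$ and $R\cup\{y\}\models\psi$ for a subformula $\psi$ of $\theta$, then $R\cup\{z\}\models\psi$ for some $z\in Z_i(A)$.
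\end{itemize}
If $n=1$, then $R=A$, and one token for each subformula suffices. In general, let $\mathit{tp}^i_0(A)$ be the set of tests of agent $i$ true at $A$, and let
\[\mathit{tp}^i_{h+1}(A)=\big(\mathit{tp}^i_h(A),\ \{\mathit{tp}^i_h(A\cup\{y\}):y\in T_i\}\big).\]
A test of agent $i$ depends only on $R\cap T_i$. So, by induction, the truth at $R$ of a subformula of cost at most $h$ depends only on the values $\mathit{tp}^i_h(R\cap T_i)$ for $i\in\Agt$. It thus suffices to take one $y$ for each value of $\mathit{tp}^i_b(A\cup\{y\})$. The number of such values is computably bounded.

Next we select edges and define $\emptyset=D_0\subseteq D_1\subseteq\dots\subseteq D_b$. At stage $j=0,\dots,b$, consider each agent $i$ and each $A\subseteq D_j\cap T_i$ with $|A|=j$. For each test of $i$ true at $A$, select an edge $(X,\sigma)$ verifying it there. If $j<b$, form $D_{j+1}$ by adding to $D_j$ all the sets $Z_i(A)$ and, for each such selection, $b-j$ tokens of $(X\cap T_i)\setminus A$, or all of them if there are fewer. If $b>0$, also put $\min\{b,|T_i|\}$ tokens of each agent $i$ into $D_1$.

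The new structure has the selected edges. Its tokens are those of $D_b$ and those of the selected edges. The rank of $x$ is the least $j$ with $x\in D_j$, or $b+1$ if there is none. The extra tokens in $D_1$ make the whole set feasible. The size bounds hold because stage $j$ considers at most $n(|D_j|+1)^j$ sets $A$.

We show by induction on $\psi$ that, for feasible $R$ and subformulas $\psi$ of cost at most $b-|R|$, we have $R\Vdash\psi$ iff $R\models\psi$ in $H$. For tests and for $\dia J\chi$, the direction from left to right is immediate. For the other direction, let $A=R\cap T_i$ and $j=|A|$, and note that $A\subseteq D_j$.

If a test of $i$ holds at $R$ in $H$, take the edge $(X,\sigma)$ selected for it at $A$. The set $A\cup(X\cap T_i)$ is feasible: list $A$ first, then the tokens put into $D_{j+1}$ for this selection, and then the rest, which occupy positions above $b$. So the test holds under $\Vdash$. If $\dia J\chi$ holds at $R$ in $H$, it is witnessed by $R$ itself or by adding a token of some $i\in J$. In the second case $j<b$, and (W) gives a witness $z\in Z_i(A)\subseteq D_{j+1}$. Then $R\cup\{z\}$ is feasible, and the induction hypothesis applies.
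\end{proof}

To remove the ranks, we must simulate an ordered process by unordered sets. The tokens of a set should determine a sequence of instructions, in such a way that any instruction can still be appended at the end. The next lemma achieves this with finitely many tokens, by iterating the first-difference map of \cite{EHR65}.

\begin{lemma}\label{lem:step}
For every finite alphabet $W$ and every $d\in\Nat$, there are a finite set $Z_d$ and a map $s_d$ from the subsets of $Z_d$ to words over $W$ such that:
\begin{itemize}
\item[(S1)] $s_d(\emptyset)$ is empty, and $s_d(R\cup\{z\})$ results from $s_d(R)$ by inserting at most one letter;
\item[(S2)] if $|R|<d$ and $w\in W$, then $s_d(R\cup\{z\})=s_d(R)\,w$ for some $z\in Z_d$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $Z_0=\emptyset$, with $s_0(\emptyset)$ empty. Given $Z_d$, order $W$ and $Z_d$ linearly and put $Z_{d+1}=W\times\{0,1\}^{Z_d}$. For distinct $\eta,\eta'\in\{0,1\}^{Z_d}$, let $\delta(\eta,\eta')\in Z_d$ be the first position at which they differ. For $R\subseteq Z_{d+1}$, put
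\[\partial R=\{\delta(\eta,\eta'):\eta\ne\eta'\text{ and }(w,\eta),(w,\eta')\in R\text{ for some }w\}.\]
The word $s_{d+1}(R)$ lists the distinct first components of the members of $R$ in increasing order, followed by $s_d(\partial R)$.

For (S1), add a new element $(w,\eta)$ to $R$. If $w$ is a new first component, the initial list gains one letter and $\partial R$ is unchanged. Otherwise the initial list is unchanged. Choose $(w,\eta_0)\in R$ with $\delta(\eta,\eta_0)$ as large as possible. For any $(w,\eta')\in R$, either $\delta(\eta,\eta')=\delta(\eta,\eta_0)$, or $\delta(\eta,\eta')$ is smaller and then equals $\delta(\eta_0,\eta')\in\partial R$. So $\partial R$ gains at most one element, and the induction hypothesis applies. This also shows that $|\partial R|<|R|$ for non-empty $R$.

For (S2), let $|R|\le d$. If $R=\emptyset$, take any $z=(w,\eta)$. Otherwise $|\partial R|<d$, so there is $y\in Z_d$ with $s_d(\partial R\cup\{y\})=s_d(\partial R)\,w$. Clearly $y\notin\partial R$. Take any $(w_0,\eta_0)\in R$, and obtain $z$ from it by flipping the bit of $\eta_0$ at $y$. Then $\partial(R\cup\{z\})$ contains $y$, so it equals $\partial R\cup\{y\}$. The initial list is unchanged, and (S2) follows.
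\end{proof}

\begin{lemma}\label{lem:unrank}
If $\emptyset\Vdash\theta$ in a ranked structure over $\Lambda$, then a finite token structure over $\Lambda$ satisfies $\theta$.
\end{lemma}
\begin{proof}
Write $A\preceq A'$ if $A\subseteq A'$ and $|A'\setminus A|\le1$. Fix an agent $i$, and let $W$ be the set of legal lists over $T_i$. For $w\in W$ and $A\subseteq T_i$, let $\pi_w(A)$ be $A$ together with the first entry of $w$ outside $A$, if there is one. That entry is at a position at most $|A|+1$, so $\pi_w$ preserves feasibility. Clearly $A\preceq\pi_w(A)$.

Moreover, $A\preceq A'$ implies $\pi_w(A)\preceq\pi_w(A')$. Indeed, if $w$ has no entry outside $A$, neither set changes. Otherwise let $y$ be the first such entry. If $y\notin A'$, both sets gain $y$. If $y\in A'$, then $\pi_w(A)=A'\preceq\pi_w(A')$.

Apply Lemma~\ref{lem:step} to $W$ and $d=b+K+|T|$, and let $T'_i$ be a copy of $Z_d$. For $R\subseteq T'_i$ with $s_d(R)=w_1\cdots w_l$, put $g(R)=\pi_{w_l}(\cdots\pi_{w_1}(\emptyset)\cdots)$. This set is feasible, $g(\emptyset)=\emptyset$, and:
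\begin{itemize}
\item[(G1)] $g(R)\preceq g(R\cup\{z\})$ for all $z\in T'_i$;
\item[(G2)] if $A\subseteq T_i$ is feasible, $g(R)\subseteq A$ and $|R|+|A\setminus g(R)|\le d$, then $A=g(R')$ for some $R'\supseteq R$ with $|R'\setminus R|\le|A\setminus g(R)|$.
\end{itemize}
Property (G1) follows from (S1) and the properties of $\preceq$ above. For (G2), take a legal listing $w$ of $A$, and use (S2) to append the letter $w$ exactly $|A\setminus g(R)|$ times. In particular $g$ is monotone, and $g(T'_i)=T_i$ because $T_i$ is feasible.

Let $T'$ be the disjoint union of the $T'_i$, and put $g(R)=\bigcup_ig(R\cap T'_i)$. The new edges are all $(Y,\sigma)$ with $Y\subseteq T'$ such that $X\subseteq g(Y)$ for some old edge $(X,\sigma)$. We claim that $R\models\psi$ iff $g(R)\Vdash\psi$, for all $R\subseteq T'$ and all subformulas $\psi$ of cost at most $b-|R|$. For $\dia J\chi$ this follows from (G1), (G2) and the induction hypothesis.

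Consider a test $\Diamond_i^f$. Suppose a new edge $(Y,\sigma)$, arising from $(X,\sigma)$, verifies it at $R$. By (G1), the feasible set $A=g((R\cup Y)\cap T'_i)$ includes $(g(R)\cup X)\cap T_i$, and
\[|A\setminus g(R)|\le|(Y\cap T'_i)\setminus R|\le f(\sigma).\]
So $g(R)\Vdash\Diamond_i^f$. Conversely, suppose $(X,\sigma)$ and $A$ witness $g(R)\Vdash\Diamond_i^f$. By (G2), applied to $R\cap T'_i$, there is $R'\subseteq T'_i$ with $g(R')=A$ and $|R'\setminus R|\le f(\sigma)$. Let $Y=R'\cup\bigcup_{j\ne i}T'_j$. Then $X\subseteq g(Y)$, so $(Y,\sigma)$ is a new edge, and it verifies the test at $R$.

The claim for $R=\emptyset$ and $\psi=\theta$ proves the lemma.
\end{proof}

\begin{theorem}\label{th:ind}
For every $n$, satisfiability of individual formulas of $\Lang^-$ is decidable, and every satisfiable individual formula has a finite model. For $n=1$ and every fixed $b$, satisfiability for $\Lang^-_b$ is PSPACE-complete.
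\end{theorem}
\begin{proof}
If $\varphi$ is individual, so is every $\theta_\tau$. By Lemmas~\ref{lem:select} and~\ref{lem:unrank}, satisfiability of $\theta_\tau$ over a given set of labels can be decided by searching ranked structures of bounded size, and it implies finite satisfiability. So the realizable types can be computed level by level, and all are finitely realizable. The first claim follows by Lemma~\ref{lem:red}.

Let $n=1$ and fix $b$. We observe that $\emptyset\Vdash\theta_\tau$ can be checked in polynomial time from the following data: the tokens of rank at most $b$ with their ranks and, for each edge, its label, its tokens of rank at most $b$ and the number of its other tokens, written in binary. Indeed, feasible sets $R$ of size at most $b$ contain only tokens of rank at most $b$, and there are polynomially many of them. Whether a set is feasible depends only on its size and its tokens of rank at most $b$. Finally, suppose a feasible $A$ includes $R\cup X$, and let $C$ consist of the first $b$ entries of a legal listing of $A$, or of all entries if there are fewer. Then $C\cup R\cup X$ is a feasible subset of $A$. So tests can be evaluated by trying all feasible $C$ with $|C|\le b$.

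To decide whether $\tau$ is realizable, guess such data of polynomial size. Check that they describe a ranked structure with $\emptyset\Vdash\theta_\tau$, taking the tokens of rank $b+1$ to be private to their edges. Then check the labels recursively, one at a time. Lemmas~\ref{lem:select} and~\ref{lem:unrank} show that this is correct. The recursion has depth at most $|\varphi|$, so the procedure uses nondeterministic polynomial space, and Savitch's theorem applies. For hardness, the formulas built from atoms, Boolean connectives and $\Box_1^0$ have the logic $\mathbf K$ \cite[Theorem~10]{Lor19}, which is PSPACE-hard \cite{Lad77}.
\end{proof}

Theorems~\ref{th:undec}, \ref{th:small} and~\ref{th:ind}, together with the PSPACE-completeness of $\Lang$ \cite[Theorem~3]{LR25}, give the table in the introduction.

\section{Conclusion}

We have classified the logic of graded distributed belief with removal by the number of agents and the budget. Distributed belief without removal is decidable, and so is removal without distributed belief. Their combination is undecidable exactly when there are at least two agents and the budget is at least three, and requiring changes to be minimal does not in general restore decidability. Our upper bounds concern models with arbitrary contexts and without introspection conditions, as in \cite{LR25}. Three questions remain open: the exact complexity of the individual fragment when the budget is part of the input, the decidability of ungraded consolidation with two agents, and the corresponding classification for introspective agents.

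\end{document}
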